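# Convex objectives whose exact optimum solutions have bounded algebraic degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex real analytic function. Suppose that over every rational polytope in its domain, $f$ has a minimizer of algebraic degree at most $d$ whose size is polynomial, or merely subexponential, in the size of the polytope. We show that if $f$ depends essentially on at least $12d$ variables, then near a general point it is a function of $q/\ell_1^2,\ \ell_2/\ell_1,\dots,\ell_s/\ell_1$, where $q$ is quadratic, the $\ell_i$ are affine, and $s\le d$. The bound $s\le d$ is attained for every $d$. Under the same restriction on the number of variables, we characterize the convex analytic functions whose minimizers on general affine subspaces have degree at most $d$.

**Key Words:** Convex programming, exact optimum solution, algebraic degree, quadratic programming.

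## 1 Introduction

Mizuno and Murty [1] extended the passage from a near optimum to an exact optimum solution from linear programs to convex quadratic programs (CQP). Their argument rests on the fact that a convex quadratic function can be minimized on an affine subspace by linear algebra, which gives rational optimum solutions of small size. Some other objectives need only a little more. For example, $c^Tx+\|x\|$ needs one square root, however many variables and constraints there are. We ask which objectives can be minimized exactly under all linear constraints if, besides rational operations, we may solve one polynomial equation of degree at most $d$.

Earlier work starts from a given family of programs. Vazirani [2] studies families with rational optimum solutions. Nie and Ranestad [3] compute the algebraic degree of polynomial programs with generic coefficients, which does not tell us which special objectives have small degree. Slot, Steurer and Wiedmer [4] find near optimum solutions for convex polynomials in polynomial time, and note that the exact ones can be irrational. In geometry, the degrees we consider are the characteristic numbers of a web [5]. The closest classification we know is that of Jouanolou [6]. It treats foliations with a rational normal field and one tangency with a general line, and its list includes the level sets of $q/\ell^2$. We know of no classification for general $d$.

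In this note we give one for convex analytic objectives that depend on at least $12d$ variables. If the optimum solutions have degree at most $d$ and subexponential size, the objective is locally a function of
$$q/\ell_1^2,\quad \ell_2/\ell_1,\ \dots,\ \ell_s/\ell_1,\qquad s\le d, \tag{1}$$
for one real quadratic polynomial $q$ and real affine functions $\ell_i$. So all but $d$ of the variables enter through a single quadratic function. The number $d$ in (1) is best possible. We do not claim this for the constant 12.

Several ingredients are borrowed. The arithmetic step is Schneider's method from transcendence theory; see [7] for a related result in one variable. The polar degree formula (2) is known for webs [5]. We also use a local form of the fundamental theorem of projective geometry, and the classical description of quadratic forms as Lagrangian subspaces.

## 2 The classification

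Fix an integer $d\ge1$ and a convex real analytic function $f$ on an open convex set $\Omega\subset\mathbb R^n$. We study the programs
$$\begin{array}{lll} P & \text{Minimize} & f(x)\\ &\text{subject to}& a_i^Tx=b_i,\ i\in I,\\ && a_i^Tx\ge b_i,\ i\in J,\end{array}$$
with integer data of size $L$ and a nonempty bounded feasible region contained in $\Omega$. The *degree* of an algebraic point $x$ is $[\mathbb Q(x_1,\dots,x_n):\mathbb Q]$. Its *size* is the total binary length of the minimal polynomials of its coordinates. We call $f$ *$d$-exact* if every such $P$ has an optimum solution of degree at most $d$ and size $2^{o(L)}$.

Let $e(f)$ be the dimension of the span of all gradients of $f$. This is the number of variables on which $f$ essentially depends.

A *$j$-flat* is an affine subspace $\Lambda=\{p+U\tau:\tau\in\mathbb R^j\}$, where $U$ has rank $j$. For $j\ge1$ we call it *regular* if $f$ has a minimizer $x$ on $\Lambda\cap\Omega$ with $\nabla f(x)\neq0$ and $U^T\nabla^2f(x)U$ positive definite. Near a regular flat the minimizer is unique and is an analytic function $x(p,U)$.

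Let $\delta(f)$ be the supremum, over regular flats, of the degree of the field $\mathbb C(p,U)(x)$ over $\mathbb C(p,U)$. It is invariant under real affine changes of variables. Since $\mathbb C(p,U)$ is purely transcendental over the function field of the Grassmannian, any rational coordinates for flats give the same degrees.

All varieties below are complex. We use the following standard results.

(a) If $R\in\mathbb Q[\theta_1,\dots,\theta_N,\psi]$ is irreducible and involves $\psi$, then the rational $\theta$ for which $R(\theta,\cdot)$ is irreducible over $\mathbb Q$ and keeps its degree are dense in $\mathbb R^N$ (Hilbert; see [8, Chapter 9]).

(b) An irreducible projective variety of dimension $j$ and degree $D$ spans a vector space of dimension at most $j+D$ [9, Lecture 18]. Its intersection with a linear space has at most $D$ isolated points (Bézout).

(c) Suppose a connected algebraic group acts transitively on a variety. Then a general translate of one subvariety meets another in the expected dimension or not at all, and transversally if the dimensions are complementary [10].

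(d) The transcendence degree of a family of algebraic functions is the generic rank of its Jacobian.

### From Rational Polytopes to General Flats

Suppose that $f$ is $d$-exact. Near a regular flat, choose a small cube of parameters $(p,U)$ with rational vertices, and parametrize it affinely by $\theta\in[0,1]^N$. We take it so small that $x(\theta)$ extends to a bounded holomorphic function within sup-norm distance $2^N$ of $[0,1]^N$. We can also fix a rational box of values $\tau$ such that each parallelotope $\{p+U\tau\}$ over this box lies in $\Omega$ and contains $x(\theta)$.

For $h$ a power of 2, let $G_h=\{0,1/h,\dots,1\}^N$. For $\theta\in G_h$ the parallelotope has size $O(\log h)$. Its unique optimum solution $x(\theta)$ therefore has degree at most $d$ and size $h^{o(1)}$.

We first show that each coordinate $\psi(\theta)$ of $x(\theta)$ is algebraic over $\mathbb Q(\theta)$. Take $h$ large and put $D=\lceil h^{(N+2)/(N+3)}\rceil$. There are $2^{D^{N+2}}$ polynomials in $(\theta,\psi)$ with degree less than $D$ in each variable and integer coefficients in $[0,2^D)$. Their vectors of values at the points $(\theta,\psi(\theta))$, $\theta\in G_h$, lie in $2^{O(h^{N+1})}$ boxes of side $2^{-h}$. Since $D^{N+2}/h^{N+1}\to\infty$, two of these vectors lie in the same box. The difference $R\ne0$ of the two polynomials gives a function
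$$F(\theta)=R(\theta,\psi(\theta))\quad\text{with}\quad |F|\le2^{-h}\ \text{ on } G_h.$$

Let $h'\ge h$ be a power of 2 and let $\theta\in G_{h'}$. If $F(\theta)\neq0$, the resultant of the integer polynomial $h'^{ND}R(\theta,\cdot)$ and the minimal polynomial of $\psi(\theta)$ is a nonzero integer. Bounding its other factors gives $\log|F(\theta)|\ge-Dh'^{o(1)}=-o(h')$. Hence, if $h$ is large enough, for all $h'\ge h$,
$$\theta\in G_{h'}\ \text{ and }\ |F(\theta)|\le2^{-h'/4}\quad\text{imply}\quad F(\theta)=0.$$
In particular $F$ vanishes on $G_h$.

Suppose that $F$ vanishes on $G_{h'}$. Let $\Pi_i$ be polynomial interpolation in $\theta_i$ at the $h'+1$ grid nodes. Its norm is at most $2^{h'}$, because the $\nu$th Lagrange polynomial is bounded by $\binom{h'}{\nu}$ on $[0,1]$. Cauchy's estimate gives $|(1-\Pi_i)F|\le2^{O(D)}2^{-Nh'}$ on the cube. Since
$$F=\sum_{i=1}^N\Pi_1\cdots\Pi_{i-1}(1-\Pi_i)F,$$
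we get $|F|\le2^{O(D)-h'}\le2^{-h'/2}$. So $F$ vanishes on $G_{2h'}$, and by induction $F\equiv0$.

Thus $\mathbb Q(\theta)(x)$ is a finite extension of $\mathbb Q(\theta)$, generated by some rational linear combination of the coordinates of $x$. By (a), the minimal polynomial of this combination stays irreducible, with the same degree, at some rational $\theta$ in the cube. That degree is therefore at most $d$. Extending scalars to $\mathbb C$ cannot increase it, and we have proved the following.

**Proposition 1** *If $f$ is $d$-exact, then $\delta(f)\le d$.*

The size condition is not needed if $\nabla f$ is semialgebraic, for instance if $f$ is a polynomial. In that case $\psi$ satisfies a polynomial equation over $\mathbb R[\theta]$. Expand its coefficients in a basis of $\mathbb R$ over the real algebraic numbers. Each component equation holds at every rational $\theta$, hence identically, so $\psi$ is algebraic over $\mathbb Q(\theta)$.

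### Gradients Along a Flat

Assume that $\delta(f)\le d$ and $e(f)\ge2$. For a flat $\Lambda$ meeting $\Omega$, we bound the dimension of
$$E(\Lambda)=\operatorname{span}\{\nabla f(x):x\in\Lambda\cap\Omega\}.$$

Where $\nabla f(x)\ne0$, let $H(x)$ be the tangent hyperplane to the level set at $x$. It has homogeneous coordinates $(-x^T\nabla f(x),\nabla f(x))$. Let $r$ be the largest rank of the form $\nabla^2f(x)$ restricted to $\nabla f(x)^\perp$. Regular $j$-flats exist exactly for $1\le j\le r$.

By convexity, $v^T\nabla^2f\,v=0$ implies $\nabla^2f\,v=0$. It follows that the differential of the projective map $H$ has kernel $\{v\perp\nabla f:\ v^T\nabla^2f\,v=0\}$, so $H$ has generic rank $r+1$. Also $r\ge1$. Otherwise $\nabla^2f$ would be a multiple of $\nabla f\nabla f^T$, and $\nabla f$ would have constant direction.

Near a regular flat, write the minimizer as $x=p+U\tau(p,U)$. Differentiating $U^T\nabla f(x)=0$ gives
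$$\frac{\partial\tau_1}{\partial U_{i1}}-\tau_1\frac{\partial\tau_1}{\partial p_i}=-\big((U^T\nabla^2f\,U)^{-1}\big)_{11}\,\frac{\partial f}{\partial x_i},\qquad i=1,\dots,n.$$
An algebraic extension of $\mathbb C(p,U)$ is closed under differentiation. Hence $H(x)$ is defined over $\mathbb C(p,U)(x)$.

Let $Z$ be the Zariski closure of the pairs $(x,H(x))$ in the variety of incident point-hyperplane pairs of $\mathbb P^n$. Let $\Sigma$ be the closure of the hyperplanes $H(x)$. Both are irreducible because $f$ is analytic. By (d), $\dim Z=n$ and $\dim\Sigma=r+1$.

For $1\le j\le r$, consider the triples $(x,H,\Lambda)$ with $(x,H)\in Z$, $x\in\Lambda\subset H$ and $\dim\Lambda=j$. They form a Grassmann bundle over $Z$, so they form an irreducible variety. Its dimension $n+j(n-1-j)$ is that of the Grassmannian of $j$-flats. The triples given by the minimizer near a regular flat are therefore Zariski dense in it. Consequently the number $d_j$ of triples over a general $\Lambda$ equals $[\mathbb C(p,U)(x):\mathbb C(p,U)]$, and $d_j\le d$.

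The same argument applies to the pairs $(H,\Lambda)$ with $H\in\Sigma$, $\Lambda\subset H$ and $\dim\Lambda=r$. The hyperplanes containing a general $r$-flat form a general linear space of codimension $r+1$, so it gives $\deg\Sigma\le d$. By (b), $e(f)\le r+1+d$. Hence $\dim E(\Lambda)\le\dim\Lambda+d$ whenever $\dim\Lambda>r$.

Now let $2\le j\le r$ and let $\Lambda_j$ be a general real $j$-flat meeting $\Omega$. The part of $Z$ with $x\in\Lambda_j$ has dimension $j$, and $H$ has generic rank $j$ on $\Lambda_j$. So the closure $\Gamma$ of $H(\Lambda_j\cap\Omega)$ is irreducible of dimension $j$. Its degree is at most the intersection number of $Z$ with the cycle
$$\{(x,H):x\in\Lambda_j,\ H\supset\Lambda_{j-1}\},$$
where $\Lambda_{j-1}$ is a $(j-1)$-flat.

To compute this number, take $\Lambda_{j-1}\subset\Lambda_j$. In suitable homogeneous coordinates, $x=(x_0,\dots,x_j,0,\dots,0)$ and $H=(0,\dots,0,H_j,\dots,H_n)$, and incidence reads $x_jH_j=0$. The cycle is therefore the sum of $\{x\in\Lambda_j\subset H\}$ and $\{x\in\Lambda_{j-1}\subset H\}$. By (c),
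$$\deg\Gamma\le d_j+d_{j-1}\le2d. \tag{2}$$
By (b), $\dim E(\Lambda_j)\le j+2d$. Since $\dim E(\Lambda)$ is lower semicontinuous in $\Lambda$, this bound passes from general flats to all flats.

**Proposition 2** *If $\delta(f)\le d$, then $\dim E(\Lambda)\le\dim\Lambda+2d$ for every flat $\Lambda$ of dimension at least 2 that meets $\Omega$.*

### Extracting a Quadratic Function

Assume further that $e(f)>6d$. Call $\dim E(\Lambda)-\dim\Lambda$ the *excess* of $\Lambda$. Start from a point with nonzero gradient, which has excess 1. As long as possible, enlarge the current flat by at most two dimensions so that the excess increases.

Let $\Lambda$ be the last flat and put $E=E(\Lambda)$. If $\dim\Lambda\ge2$, Proposition 2 shows that there were at most $2d-1$ steps, so $\dim\Lambda\le4d-2$. Otherwise $\Lambda$ lies in a plane. In both cases Proposition 2 gives
$$1\le\dim E\le6d-2.$$

Write $x=(y,z)$ with $y\in E^\perp$ and $z\in E$, and put $g=\nabla_yf$. The values of $g$ on any open set span at least three dimensions. On the other hand, adjoining a line to $\Lambda$ adds at most two dimensions and does not increase the excess. So the values of $g$ on any line span at most two dimensions. We show that this makes $g$ a scalar function times an affine map.

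Near a point where $g\ne0$, divide $g$ by a nonzero coordinate to obtain $(1,u(x))$. Then $u$ maps lines into lines, but its image is not in a line. Its differential must have rank at least 2 somewhere. Otherwise it has rank 1 at some point, and almost all lines through that point are mapped into one and the same line. We work in a ball, centered at $x^0$, where the rank is at least 2. Subscripts denote directional derivatives.

For each $v$, the vectors $u_{vv}$ and $u_v$ are linearly dependent. Two coordinates of $u_v$ are independent linear forms in $v$. Divisibility therefore gives a linear form $\alpha$, depending analytically on $x$, with $u_{vv}=2\alpha(v)u_v$. By polarization,
$$u_{vv'}=\alpha(v)u_{v'}+\alpha(v')u_v.$$
Choose $v,v'$ with $u_v,u_{v'}$ independent, and compare the coefficients of $u_{v'}$ in $\partial_{v'}u_{vv}=\partial_vu_{vv'}$. This gives $\partial_v\alpha(v)=\alpha(v)^2$, which extends to all $v$ by continuity. Integrating this equation and $u_{vv}=2\alpha(v)u_v$ along lines from $x^0$ yields
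$$u(x^0+v)=u(x^0)+\frac{u_v(x^0)}{1-\alpha_{x^0}(v)}.$$
Therefore, near $x^0$,
$$\nabla_yf=\lambda(x)\,\omega,\qquad \omega=Ay+Bz+b\neq0,\quad\lambda\ne0,$$
with constant $A$, $B$ and $b$.

The symmetry of $\nabla_y^2f$ gives
$$\lambda(A-A^T)=\nabla_y\lambda\,\omega^T-\omega\,\nabla_y\lambda^T.$$
If $A\ne A^T$, the range of $A-A^T$ would be a plane containing every $\omega$, which is impossible. So $A$ is symmetric. Locally $f$ is then an analytic function of $z$ and $\frac12y^TAy+y^T(Bz+b)$, with derivative $\lambda$ in the last argument.

It remains to remove the kernel of $A$. Let $v\in\ker A$ satisfy $v^T\omega(x^0)=0$. Then $f$ is constant along $v$ from $x^0$, so $\nabla^2f(x^0)v=0$ by convexity. Differentiating $\partial_vf=\lambda v^T(Bz+b)$ at $x^0$ gives $B^Tv=0$, and then $b^Tv=0$. Thus $f$ does not depend on these directions, which have codimension at most 1 in $\ker A$.

Call their coordinates $w$, and move the remaining kernel coordinate, if there is one, into $z$. Complete the square in the rest of $y$, and change the sign of $A$ if necessary. We arrive at the following.

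**Proposition 3** *Suppose $\delta(f)\le d$ and $e(f)>6d$. There are affine coordinates $(z,y,w)$, with $z\in\mathbb R^k$ and $1\le k\le6d-1$, and a nonsingular symmetric matrix $A$, such that near some point*
$$f=\varphi(z,\,y^TAy),$$
*where $\varphi(z,u)$ is analytic and $\partial\varphi/\partial u>0$.*

### Reducing the Number of Affine Functions to $d$

Now assume $e(f)\ge12d$. The dimension $\rho$ of $y$ satisfies $\rho\ge e(f)-k\ge k+2$. We use these spare dimensions to make $y^TAy$ restrict to a general quadratic function of $z$ on a flat.

Choose the base point $(z^0,y^0,w^0)$ so that $u^0=y^{0T}Ay^0\ne0$, and put $\xi=(1,z)$. Near the base point, the level set $f=t$ has an equation
$$y^TAy=\Phi_t(\xi),\qquad\partial\Phi_t/\partial t>0,$$
where we extend $\Phi_t$ to be homogeneous of degree 2 in $\xi\in\mathbb R^{k+1}$.

The equations $y=Y\xi$, $w=W\xi$ give rational coordinates $(Y,W)$ for $k$-flats. On such a flat, $f=\varphi(z,\xi^TS\xi)$ with $S=Y^TAY$. By Euler's identity, $z$ is a stationary point with value $t$ exactly when
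$$S\xi=\tfrac12\nabla\Phi_t(\xi). \tag{3}$$

One of these flats is regular. Indeed, convexity of $f$ makes $A$ positive semidefinite on $\{v:v^TAy^0=0\}$, and $A$ is definite there because $u^0\ne0$. Choose a $\rho\times k$ matrix $C$ with $C^TAy^0=0$ and $C^TAC$ equal to the identity. On the flat
$$y=y^0+(y^0c^T+\mu C)(z-z^0),\qquad w=w^0,$$
we have
$$y^TAy=u^0\big(1+c^T(z-z^0)\big)^2+\mu^2\|z-z^0\|^2.$$
A suitable $c$ makes $z^0$ stationary, and a large $\mu$ makes the Hessian there positive definite. This flat has $\operatorname{rank}Y=k+1$, so the map $Y\mapsto S$ is a submersion at it.

Near this flat, the minimizing $z$ depends only on $S$ and has degree at most $d$ over $\mathbb C(Y,W)$. By (d), it is algebraic over $\mathbb C(S)$. For nonsingular $S$, the complex fibre $\{Y:Y^TAY=S\}$ is a single orbit of the connected group $SO(A)$, by Witt's theorem and $\rho\ge k+2$. These fibres are thus irreducible, so $\mathbb C(S)$ is algebraically closed in $\mathbb C(Y,W)$. Minimal polynomials over $\mathbb C(S)$ then remain irreducible over $\mathbb C(Y,W)$, and
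$$[\mathbb C(S)(z):\mathbb C(S)]\le d. \tag{4}$$

Let $X'\subset\mathbb P^{2k+1}$ be the Zariski closure of the points $(\xi,\frac12\nabla\Phi_t(\xi))$. These points form a manifold with $k+1$ parameters $(z,t)$. For $(z,t)$ near the base value, (3) can be solved with $S$ near its base value. The manifold is therefore the image of the algebraic function $S\mapsto(\xi(S),S\xi(S))$. So $X'$ is irreducible, and it has dimension $k+1$ by (d).

The pairs $(S,[\xi,\eta])$ with $[\xi,\eta]\in X'$, $\xi\ne0$ and $\eta=S\xi$ form an affine bundle over an open subset of $X'$. This bundle is irreducible and has the dimension of the space of symmetric matrices. Hence the graph of the minimizer is Zariski dense in it. By (4), a general subspace $\eta=S\xi$ meets $X'$ in at most $d$ points.

These subspaces form a dense open set of the Lagrangian subspaces of $\mathbb C^{2k+2}$, and the symplectic group acts transitively on $\mathbb P^{2k+1}$. By (c), a general one meets $X'$ in exactly $\deg X'$ points. Therefore $\deg X'\le d$.

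By (b), the real span $M$ of the vectors $(\xi,\frac12\nabla\Phi_t(\xi))$ has dimension at most $k+1+d$. Differentiation in $\xi$ shows that $M$ contains the graph of the symmetric matrix $T=\frac12\nabla^2\Phi_t(\xi)$, taken at the base point. So
$$M=\{(\xi,\,T\xi+G\eta):\xi\in\mathbb R^{k+1},\ \eta\in\mathbb R^s\}$$
for a matrix $G$ with $s\le d$ independent columns. For every $t$, the gradient of $\Phi_t(\xi)-\xi^TT\xi$ lies in the range of $G$. Hence, locally,
$$\Phi_t(\xi)=\xi^TT\xi+V_t(G^T\xi),$$
where $V_t$ is homogeneous of degree 2. We have $\partial V_t/\partial t>0$, which forces $s\ge1$.

Put $q=y^TAy-\xi^TT\xi$ and $\ell=G^T\xi$. Near the base point,
$$f(x)=t\quad\text{if and only if}\quad q(x)=V_t(\ell_1(x),\dots,\ell_s(x)). \tag{5}$$
Define
$$X=\text{the Zariski closure in }\mathbb P^{2s-1}\text{ of the points }\big(\ell,\tfrac12\nabla V_t(\ell)\big), \tag{6}$$
where $\ell$ and $t$ vary independently. The linear surjection $(\xi,T\xi+G\eta)\mapsto(G^T\xi,\eta)$ exhibits $X'$ as a cone over $X$. So $\dim X=s$ and $\deg X=\deg X'\le d$.

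### Minimizing Such a Function on a Flat

For the converse, keep the assumption $e(f)\ge12d$. Suppose that (5) holds near some point, with $s\le d$ independent affine functions and $V_t$ as above. Suppose also that $\dim X=s$ and $\deg X\le d$. We show that $\delta(f)\le d$.

Every regular $j$-flat has the form
$$x+\operatorname{range}\big((\|\nabla f\|^2\,\mathrm{Id}-\nabla f\nabla f^T)U'\big),$$
where $x$ is its minimizer and $(x,U')$ lies in the connected set $\Omega\times\mathbb R^{n\times j}$. By analyticity, a polynomial relation between a flat and its minimizer that holds near one regular $j$-flat holds near all of them. We may therefore assume that the minimizer is a general point of the region where (5) holds.

Write $\hat x=(1,x)$, $q=\hat x^TQ\hat x$ and $\ell=\hat G^T\hat x$. Let $\hat\Lambda$ be the span of the vectors $\hat x$ with $x\in\Lambda$. By (5) and Euler's identity, $x$ is stationary on $\Lambda$ with value $t$ exactly when
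$$\hat x\in\hat\Lambda,\qquad Q\hat x-\hat G\eta\perp\hat\Lambda, \tag{7}$$
and $\eta=\frac12\nabla V_t(\hat G^T\hat x)$. The system (7) is linear in $(\hat x,\eta)$.

The functions $f,\ell_2/\ell_1,\dots,\ell_s/\ell_1$ are independent, since otherwise $e(f)\le s$. So for a general minimizer, $(\ell,\eta)$ is a nonsingular point of $X$. Near that point, $X$ coincides with the complexification of the manifold in (6). Every nearby complex solution of (7) with $(\hat G^T\hat x,\eta)\in X$ is thus a stationary point of $f$ on $\Lambda$.

A nondegenerate stationary point is isolated. Hence $[\hat x,\eta]$ is an isolated point of the intersection of the linear space (7) with a cone over $X$. Its conjugates over $\mathbb C(p,U)$ are isolated points of the same intersection, and by (b) there are at most $d$ of them. So $\delta(f)\le d$.

Finally, (5) and the homogeneity of $V_t$ express $f$ locally through the independent functions (1). The resulting dependence of $df$ on their differentials extends to all of $\Omega$ by analyticity. Together with Proposition 1, this proves our main result.

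**Theorem** *Let $f$ be convex and real analytic, with $e(f)\ge12d$. Then $\delta(f)\le d$ if and only if there are*

- *a quadratic polynomial $q$ and linearly independent affine functions $\ell_1,\dots,\ell_s$, with $1\le s\le d$, and*
- *a function $V_t(\ell)$, analytic in $(t,\ell)$ and homogeneous of degree 2 in $\ell$, with $\partial V_t/\partial t>0$,*

*such that (5) holds near some point and the variety (6) has dimension $s$ and degree at most $d$.*

*In particular, if $f$ is $d$-exact and $e(f)\ge12d$, then near every point of $\Omega$ outside a proper algebraic set, $f$ is an analytic function of the $s\le d$ quantities (1).*

### Objectives That Need $d$ Affine Functions

Let $n\ge12d$ and let $\Omega$ be the positive orthant. Define $f(x)$ to be the positive root $t$ of
$$\sum_{i<d}\frac{x_i^2}{t+i}+\sum_{i\ge d}x_i^2=t. \tag{8}$$
This is a variant of the classical family of confocal quadrics. The function $f$ is analytic, and $e(f)=n$. It is convex because the left side of (8) is jointly convex in $(x,t)$.

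To see that $f$ is $d$-exact, put $\Delta(t)=\operatorname{diag}(t+1,\dots,t+d-1,1,\dots,1)$. Let $x$ be optimum for $P$ and let $t=f(x)$. Let $Bx=b$ be a maximal independent system of constraints that hold with equality at $x$. The optimality conditions give
$$x=\Delta B^T(B\Delta B^T)^{-1}b,\qquad t=b^T(B\Delta B^T)^{-1}b.$$
The coefficient of $t$ in $B\Delta B^T$ has rank at most $d-1$, so all minors of $B\Delta B^T$ have degree at most $d-1$ in $t$. Clearing the determinant gives an equation for $t$ of degree at most $d$, with integer coefficients of polynomial size. It is not an identity, because $b^T(B\Delta B^T)^{-1}b$ is nonincreasing for $t>0$. Thus $x\in\mathbb Q(t)^n$ has degree at most $d$ and polynomial size.

Suppose that $f$ is locally a function of quantities of the form (1), for some $s<d$. Use the matrices $Q$ and $\hat G$ as above, and let $\pi$ be the quotient map by the range of $\hat G$. The level set $f=t$ is $\hat x^TQ_t\hat x=0$, where $Q_t=\operatorname{diag}(-t,\Delta(t)^{-1})$. Comparing normals shows that $\pi Q_t\hat x$ is a multiple of $\pi Q\hat x$ on an open piece of this quadric.

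The $2\times2$ minors of these two vectors are quadratic forms of rank at most 4. They vanish on a quadric of rank $n+1$, so they are zero. Since $\pi Q_t$ has rank at least 2, it follows that $\pi Q$ is a constant multiple of $\pi Q_t$. The multiple is nonzero, because $\pi Q_t\hat x$ does not vanish on an open piece of the quadric.

For nearby $t\ne t'$, some matrix $Q_t-cQ_{t'}$ therefore has rank at most $s$. But this diagonal matrix has rank $d$ if $c=1$, and rank at least $n-d+1$ otherwise. This is a contradiction.

**Proposition 4** *For every $d$ and every $n\ge12d$, the objective (8) is $d$-exact and has no representation (1) with $s<d$.*

Some restriction on $e(f)$ is needed in the theorem. The two-agent market objective $-\log x_1-2\log x_2$ has rational optimum solutions (compare [11]). Its level sets are cubic curves, so it is not a function of any $q/\ell_1^2$.

For $d=2$ the theorem describes the objectives in at least 24 essential variables that need at most one square root on a general flat. Apart from functions of $q/\ell_1^2$, they are those given by (5) with $s=2$ for which $\ell$ and $\eta=\frac12\nabla V_t(\ell)$ satisfy a nontrivial homogeneous quadratic equation independent of $t$. Take $q=\|x\|^2$ and $\ell=(1,c^Tx)$. Then $c^Tx+\|x\|$ corresponds to the equation $\ell^T\eta=\eta_2^2$, and $\|x\|^2/c^Tx$ corresponds to $\ell_1\eta_1=\ell_2\eta_2$.

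A CQP is the case $s=1$, $\ell_1=1$ and $V_t=t\ell_1^2$. There $X$ is the whole projective line, and the linear system (7) is all that must be solved on a flat, as in [1]. For the other objectives in the theorem, the only further step on a general flat is to intersect a linear space with a fixed variety $X\subset\mathbb P^{2s-1}$ of degree at most $d$.
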